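# The Growth of Folded Symbolic State Spaces of Parametric Time Petri Nets: Tight Bounds for One Parameter and No Inhibitor Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic analysis of a parametric time Petri net discards, or *folds*, a symbolic state that is included in one found earlier. Arias, Bae, Olarte, Ölveczky and Petrucci gave a folding relation that detects every such inclusion. We ask how many states survive this exact pairwise test within $n$ firings of a fixed net whose firing bounds are affine in the parameters.

For one parameter and no inhibitor arcs, the worst case is $2^{\Theta(n^{2/3})}$ for their clock-based states and $2^{\Theta(n^{1/3})}$ for parametric state classes. For $d$ parameters and no inhibitor arcs, a surviving clock-based state needs $\Theta(n^{d(d+1)/(d+2)})$ inequalities in the worst case, and $2^{\Omega(n^{1-1/(d^2+d+1)})}$ such states can survive. The lower bounds hold for safe nets and every search order. In contrast, testing each state against the *union* of the earlier ones leaves polynomially many states in every fixed net without inhibitor arcs.

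**Keywords:** parametric time Petri nets, symbolic reachability, folding, state classes, lattice polytopes, lower bounds

## 1. Introduction

Parametric time Petri nets with inhibitor arcs (PITPNs) [2] model real-time systems whose firing bounds are not yet known. The tool Roméo explores their *state classes*, which constrain the parameters and the remaining firing times [2, 3]. Arias et al. [1] use Maude with SMT solving to explore symbolic states that constrain the parameters and the transition clocks. We call these states *zones*.

A central result of [1] is a folding relation $\preceq$ that holds exactly when one zone is included in another. No test that compares two zones can find more inclusions. The state space can nevertheless be infinite, in which case a search runs until it finds a solution or reaches a depth bound. What matters then is how fast the folded state space of a given net grows with the depth $n$.

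Without parameters and inhibitor arcs this growth is polynomial, and it is always at most exponential. We show that with one parameter the worst case lies strictly in between. The table gives worst cases over fixed nets without inhibitor arcs, under pairwise folding. The hidden constants depend on the net.

| Parameters | Symbolic states | States kept | Inequalities in one state |
|---|---|---|---|
| $1$ | zones | $2^{\Theta(n^{2/3})}$ | $\Theta(n^{2/3})$ |
| $1$ | zones, all intervals bounded | $2^{\Theta(n^{1/3})}$ | $\Theta(n^{1/3})$ |
| $1$ | state classes | $2^{\Theta(n^{1/3})}$ | $\Theta(n^{1/3})$ |
| $d\ge2$ | zones | between $2^{\Omega(n^{1-1/(d^2+d+1)})}$ and $2^{O(n)}$ | $\Theta(n^{d(d+1)/(d+2)})$ |

These bounds locate the limits of the approach in [1]:

- Neither a better pairwise inclusion test nor a better search order can make the number of states polynomial.
- No quantifier elimination procedure can improve on the last column.
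- Comparing a state with the *union* of all stored states does give a polynomial bound. The implementations in [1] merge the constraints of each marking into a disjunction. When this table is global, merging is therefore asymptotically stronger than $\preceq$, and the lower bounds above do not apply to it.

Section 2 gives the background. Section 3 derives the upper bounds from results on lattice polytopes. For the lower bounds it is not enough to generate many different polygons, because a finite controller also has simple behaviors whose zones may include the complicated ones. Section 4 builds nets in which any deviation from a counter program shrinks the zone. Sections 5 and 6 use these nets to prove the lower bounds. Section 7 shows that one inhibitor arc can force exponential growth even with unions. Section 8 discusses related work, and Section 9 concludes.

## 2. Preliminaries

This section recalls the model, defines the quantities that we bound, and states two geometric results.

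### 2.1. Parametric time Petri nets

A PITPN is a Petri net with inhibitor arcs, together with nonnegative parameters $\lambda=(\lambda_1,\dots,\lambda_d)$, a conjunction $K_0$ of linear constraints on $\lambda$, and an interval $[\alpha_t(\lambda),\beta_t(\lambda)]$ for each transition $t\in T$. As in [1], the endpoints are affine expressions, $\beta_t$ may be $\infty$, and $K_0$ ensures $0\le\alpha_t\le\beta_t$. The coefficients are rational, and by rescaling time we take them to be integers. Parameters range over the reals, as in the SMT encoding.

We use the clock semantics of [1]. Each enabled transition $t$ has a clock $x_t$. While $t$ is not inhibited, $x_t$ advances with time, may not exceed $\beta_t$, and lets $t$ fire once $x_t\ge\alpha_t$. Firing $t$ in a marking $M$ resets the clock of $t$ and of every transition not enabled in $M-{}^\bullet t$. A net is *safe* if no place ever holds two tokens.

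### 2.2. Zones, classes and folding

**Definition 2.1.** Let $\sigma$ be a firing sequence that is feasible for some valuation. Its *zone* is the set of pairs $(\lambda,x)$ such that $\lambda\models K_0$ and some run along $\sigma$ under $\lambda$ has clock values $x$ just after its last firing. Its *class* is the set of pairs $(\lambda,\theta)$ such that, for some $(\lambda,x)$ in the zone,
$$\max(0,\alpha_t-x_t)\le\theta_t\le\beta_t-x_t\qquad\text{for every enabled }t.$$
Both have *depth* $|\sigma|$. Both carry the marking reached, and we only compare sets with the same marking. The *size* of such a set is the least number of linear atoms in a quantifier-free formula that defines it.

The classes are the usual parametric state classes [2, 3]. The relation $\preceq$ is inclusion of zones [1, §5.2].

**Definition 2.2.** An *$n$-cover by zones* is a set of zones, of any depth, such that every zone of depth at most $n$ is included in a single member. An *$n$-cover by classes* is defined in the same way.

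A search with pairwise folding that has accounted for all states of depth at most $n$ holds an $n$-cover, whatever its order. Breadth-first search to depth $n$ does so, since successors are monotone under inclusion, and it stores no state twice. We therefore bound covers from below and the number of distinct states from above.

The theories in [1] also have symbolic states that follow a delay, and they may skip delays. This only adds one date and further difference constraints in Lemma 3.1, so the upper bounds carry over. Skipping delays only shrinks a zone, so the lower bounds carry over as well.

### 2.3. Lattice polytopes

A *lattice polytope* is the convex hull of finitely many integer points. We use two published results.

- **Andrews [4].** A lattice polytope of volume $V>0$ in $\mathbb R^D$ has $O_D(V^{(D-1)/(D+1)})$ vertices.
- **Bárány and Pach [5].** Up to affine maps that preserve $\mathbb Z^2$, there are $2^{O(A^{1/3})}$ lattice polygons of positive area at most $A$.

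**Lemma 2.3.** Fix $c$ and $D$.

1. A lattice polytope in $[-cn,cn]^D$ has $O(n^{D(D-1)/(D+1)})$ vertices.
2. For $A\ge1$, the square $[-cn,cn]^2$ contains $n^{O(1)}2^{O(A^{1/3})}$ lattice polytopes of area at most $A$. Each has $O(A^{1/3})$ vertices.

*Proof.* For (1), project the polytope injectively onto a coordinate subspace of its own dimension and apply Andrews' theorem. The exponent increases with the dimension. For (2), there are $O(n^4)$ points and segments. Any other polygon is determined by its equivalence class and by the images of three vertices of a fixed representative. The vertex bound is again Andrews' theorem. ∎

## 3. Upper bounds

This section fixes a net with $d\ge1$ parameters and no inhibitor arcs.

**Lemma 3.1.** There is a constant $c$ such that every zone of depth at most $n$ is defined by
$$\lambda\models K_0,\qquad \Gamma(\lambda)\ge0,\qquad x_s-x_t\le\Delta_{st}(\lambda).$$
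Here $s,t$ range over the enabled transitions and an index $0$ with $x_0=0$. Each of $\Gamma$ and $\Delta_{st}$ is either $+\infty$ or a minimum of affine functions with coefficient vectors in $\mathbb Z^{d+1}\cap[-cn,cn]^{d+1}$. For every $\lambda$ occurring in the zone, $\Delta_{st}(\lambda)$ is the supremum of $x_s-x_t$. The same holds for classes, with $\theta$ in place of $x$.

*Proof.* Let $\tau_0$ be the starting date and $\tau_1,\dots,\tau_h$ the firing dates. The firing sequence determines when each clock is reset. All conditions on a run therefore have the form $\tau_j-\tau_i\le e(\lambda)$, where $e$ is $0$, some $-\alpha_t$, or some $\beta_t$. Regard each condition as an arc from $i$ to $j$ of weight $e$.

Such a system is solvable exactly when no simple cycle has negative weight. In that case the supremum of $\tau_j-\tau_i$ is the least weight of a simple path from $i$ to $j$, and values for some of the dates extend to a solution exactly when they respect these distances [6]. Let $\Gamma$ be the least weight of a simple cycle. Since $x_t=\tau_h-\tau_{i(t)}$, where $i(t)$ is the last reset of $t$, the distances give the functions $\Delta_{st}$. Simple paths and cycles have $O(n)$ arcs, which bounds the coefficients.

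For classes, add a date $\phi_t\ge\tau_h$ with $\alpha_t\le\phi_t-\tau_{i(t)}\le\beta_t$ for each enabled $t$, and use $\theta_t=\phi_t-\tau_h$. ∎

**Theorem 3.2.** For a fixed net with $d\ge1$ parameters and no inhibitor arcs:

1. Every zone of depth at most $n$ has size $O(n^{d(d+1)/(d+2)})$.
2. If $d=1$, there are $2^{O(n^{2/3})}$ zones of depth at most $n$.
3. If $d=1$, there are $2^{O(n^{1/3})}$ classes of depth at most $n$, each of size $O(n^{1/3})$. The same holds for zones if every $\beta_t$ is finite.

*Proof.* A minimum of affine functions depends only on the convex hull of their coefficient vectors, and only the vertices of this hull are needed. There are polynomially many markings of depth at most $n$. Hence (1) follows from Lemma 2.3(1), and (2) follows from Lemma 2.3(2) with $A=O(n^2)$.

For (3), let $I$ be the interval of parameter values occurring in the class or zone. There are polynomially many possible $I$. We first show that every finite $\Delta_{st}$ satisfies
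$$|\Delta_{st}(\lambda)|\le\kappa(1+\lambda)\quad\text{on }I,$$
for a constant $\kappa$. For zones this follows from $0\le x_t\le\beta_t$. For classes, take $s\ne t$ and put $\alpha_0=\beta_0=0$. If $\beta_s=\infty$, then $\Delta_{st}=\infty$. Otherwise $-\alpha_t\le\Delta_{st}\le\beta_s$, because $0\le\theta_s\le\beta_s$, and $\theta_t$ is nonnegative and can be chosen at most $\alpha_t$.

Put $u=\lambda/(1+\lambda)$, so that $(a+b\lambda)/(1+\lambda)=a+(b-a)u$. Then $g(u)=\Delta_{st}(\lambda)/(1+\lambda)$ is a minimum of affine functions of $u$ with integer coefficients of magnitude $O(n)$. Moreover $|g|\le\kappa$ on the closure $[u_0,u_1]$ of the image of $I$. If $u_0=u_1$, one of these functions suffices.

Otherwise let $\ell$ be an affine piece of $g$ on $[u_0,u_1]$. Suppose that $\ell$ agrees with $g$ at $(1-\rho)u_0+\rho u_1$ with $\rho\le\frac12$. Since $\ell\ge g$, we have $\ell(u_0),\ell(u_1)\ge-\kappa$. Also $(1-\rho)\ell(u_0)\le\kappa+\rho\kappa$, so $|\ell(u_0)|\le3\kappa$. Together with the bound on the slope, this confines the coefficient vector of $\ell$ to a parallelogram of area $O(n)$.

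The remaining pieces lie in a second such parallelogram, defined by $u_1$. Thus $\Delta_{st}$ is determined on $I$ by two lattice polytopes of area $O(n)$. Apply Lemma 2.3(2) with $A=O(n)$. ∎

*Union folding* keeps a state only if it is not included in the union of all states kept so far with the same marking.

**Theorem 3.3.** For a fixed net without inhibitor arcs, union folding keeps $n^{O(1)}$ zones of depth at most $n$, in any search order. The same holds for classes.

*Proof.* By Lemma 3.1, all these zones are defined by sign conditions on a common family of $O(n^{d+1})$ affine functions in at most $d+|T|$ variables. Such a family has $O(n^{(d+1)(d+|T|)})$ sign cells, and every zone is a union of cells. Each zone that is kept covers a new cell for its marking. ∎

## 4. Nets that evaluate counter programs

This section develops the construction behind the lower bounds. From now on $\lambda$ ranges over $[-1,1]^d$. The substitution $\lambda_i=\pi_i-1$ gives nonnegative parameters, with $K_0$ stating $0\le\pi_i\le2$.

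### 4.1. Lane automata

**Definition 4.1.** A *lane automaton* consists of a nonempty regular language $L$, a number $k$ of lanes, and an affine function $W_a(j,j')$ of $\lambda$ with integer coefficients for every letter $a$ and all lanes $j,j'$. The *value* of a word $w=a_1\cdots a_h$ is the convex function
$$F_w(\lambda)=\max_{j_0,\dots,j_h}\ \sum_{i=1}^h W_{a_i}(j_{i-1},j_i)(\lambda).$$

Let $b\ge1$ be an integer that bounds every $|W_a(j,j')|$ on $[-1,1]^d$, and let $\nu_w=k(|w|+1)+1$.

**Lemma 4.2.** For every lane automaton and every integer $C>b$ there are safe nets $\mathcal N_\infty$ and $\mathcal N_C$ without inhibitor arcs. Each has a constant $B$ and a *final marking* that enables one transition, with clock $x$, such that the following hold.

1. The zones of $\mathcal N_\infty$ at its final marking are the sets
$$Z_w=\{(\lambda,x):\lambda\in[-1,1]^d,\ \nu_w\le x\le B\nu_w-F_w(\lambda)\},\qquad w\in L.$$
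The zone $Z_w$ occurs at depth $\nu_w$.
2. All intervals of $\mathcal N_C$ are bounded. Its zones at its final marking are the nonempty members of a family $(Y_w)_{w\in L}$, and $Y_w$ occurs at depth $2\nu_w$. Every point of $Y_w$ satisfies $x\le C-F_w(\lambda)$. If $|F_u(\lambda)|\le C-b$ for every prefix $u$ of $w$, then $(\lambda,C-F_w(\lambda))\in Y_w$. The corresponding class is the image of $Y_w$ under $\theta=B-x$.

*Proof.* For $w=a_1\cdots a_h$, form a graph on $0,\dots,\nu$, where $\nu=\nu_w$. For $0\le i\le h$ and $1\le j\le k$, the vertex $ik+j$ is lane $j$ of layer $i$. Arcs of weight $0$ lead from the vertex $0$ to layer $0$, and from layer $h$ to $\nu$. An arc of weight $W_{a_i}(j,j')$ leads from lane $j$ of layer $i-1$ to lane $j'$ of layer $i$.

Let $\omega_v$ be the largest weight of a path from $0$ to $v$, so that $\omega_\nu=F_w$. Consecutive layers are completely joined. Hence, for $v$ in layer $i\ge1$, the number $\omega_v$ is within $b$ of $F_{a_1\cdots a_{i-1}}$. It follows that $|\omega_v-\omega_{v-1}|\le3b$ for all $v$.

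*The common part.* Both nets have a controller with one token, whose transitions we call *events*. It guesses $w\in L$ one letter ahead, fires one event for each of the vertices $1,\dots,\nu$ in order, and ends in a place *fin*. It remembers only a state of an automaton for $L$, the lane, the parity of the layer, and two letters, so it is finite. We delete the control states from which *fin* cannot be reached.

Each arc $(u,v)$ has a *watchdog*. This is a place $p$ with a transition $p+\mathit{alive}\to p$ whose interval is $[0,\,B(v-u)-\mathrm{wt}(u,v)]$. Event $u$ marks $p$ (the initial marking does so if $u=0$), and event $v$ empties it. Arcs between layers share a watchdog if they have the same letter, lanes and layer parity. Arcs from $0$, and arcs into $\nu$, have one watchdog per lane. So there are finitely many watchdogs, and none is ever marked twice.

The place *alive* is marked initially and never refilled, and events do not touch it. In a run that keeps *alive* marked, no watchdog fires, and the watchdogs impose on the event dates exactly the constraints
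$$\tau_v-\tau_u\le B(v-u)-\mathrm{wt}(u,v)\quad\text{for all arcs }(u,v),\qquad\tau_0=0.\tag{1}$$

*The net $\mathcal N_\infty$.* Let $B=3b+1$, and give every event the interval $[1,2B]$. Add an *observer* $\mathit{alive}\to\emptyset$ with interval $[0,\infty)$. The final marking is $\{\mathit{fin},\mathit{alive}\}$, where the observer has clock $x=\tau_\nu$.

Clearly $\tau_\nu\ge\nu$. Summing (1) along a heaviest path gives $\tau_\nu\le B\nu-F_w$. Both $\tau_v=v$ and $\tau_v=Bv-\omega_v$ satisfy (1) and the event intervals. By convexity, all values in between occur.

*The net $\mathcal N_C$.* Let $B=2C+1$. Add a marked place *on* and a transition $\mathit{tick}:\mathit{on}\to\mathit{on}+\mathit{permit}$ with interval $[B,B]$. Every event also consumes *permit* and has interval $[0,2C]$, so it fires before the next tick. A transition $\mathit{fin}+\mathit{on}+\mathit{permit}\to\emptyset$ with interval $[0,0]$ stops the net. Finally, increase by $C$ the bounds of the watchdogs of the arcs from $0$.

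Event $v$ now fires at a date $Bv+y_v$ with $y_v\in[0,2C]$. With $y_0=C$, the watchdog constraints read $y_v\le y_u-\mathrm{wt}(u,v)$. At the final marking $\{\mathit{fin},\mathit{alive},\mathit{on}\}$ only *tick* is enabled. Its clock is $x=y_\nu\le C-F_w$, and its firing time is $B-x$. Under the hypothesis on prefixes we have $|\omega_v|\le C$ for all $v$, so $y_v=C-\omega_v$ is a solution. ∎

### 4.2. Accumulators

An *accumulator* with penalty $P$ assigns an affine function $e_{a,j}$ to each letter $a$ and lane $j$, and declares some letters to be *cuts*. Its weights are
$$W_a(j,j')=\begin{cases}e_{a,j}&\text{if $j=j'$ or $a$ is a cut,}\\ e_{a,j}-P&\text{otherwise.}\end{cases}$$
Splitting a word after each cut divides it into *blocks*. For a block of length $h$, let $S_j(i)$ be the sum of $e_{a,j}$ over its first $i$ letters. Its *total* in lane $j$ is $S_j(h)$. The block is *balanced at $\lambda$* if there are $0=\rho_0\le\dots\le\rho_h=1$ with
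$$|S_j(i)-\rho_iS_j(h)|\le P/4\qquad\text{for all }i,j.$$

**Lemma 4.3.** The value of a word in an accumulator is at least the sum, over its blocks, of the largest total of the block. Equality holds at $\lambda$ if every block is balanced at $\lambda$.

*Proof.* Lane changes at cuts are free, so the value is the sum of the values of the blocks. Staying in one lane throughout each block gives the inequality.

Consider a lane sequence with $s\ge1$ paid changes in a balanced block. It consists of at most $s+1$ segments. A segment from position $i$ to position $i'$ contributes at most $(\rho_{i'}-\rho_i)\max_jS_j(h)+P/2$. The sequence therefore has weight at most $\max_jS_j(h)+(s+1)P/2-sP\le\max_jS_j(h)$. ∎

### 4.3. Programs

A *program* is a finite directed graph with an initial and a final node. Its edges are the letters, and $L$ is the set of paths from the initial to the final node. An edge may increment or decrement a counter, or assert that a counter is zero. It may also *emit* affine functions to output lanes $1,\dots,m$, and it may be an *output cut*. Counters start at $0$ and range over $\mathbb Z$. A word in $L$ is *valid* if all its assertions are true.

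We turn a program into a lane automaton by taking the product of the following accumulators and adding their weights. The value $F_w$ is then the sum of their values.

- The *output accumulator* has the $m$ output lanes and a lane that always receives $0$. Its cuts are the output cuts.
- The *checker* of a counter has two lanes. They receive $(\lambda_1,-\lambda_1)$ at an increment, $(-\lambda_1,\lambda_1)$ at a decrement, and $(0,0)$ otherwise. Its cuts are the assertions on that counter.

**Lemma 4.4.** All these accumulators have nonnegative values. If $w$ is invalid, then $F_w(\lambda)\ge|\lambda_1|$. The value of a checker depends only on the sequence of operations and assertions on its counter.

*Proof.* The first claim follows from Lemma 4.3. The checker block that ends at the first false assertion has totals $\pm z\lambda_1$ for an integer $z\ne0$, which gives the second claim. Letters that do not concern a counter give $0$ to both lanes of its checker and are not cuts. Deleting them does not change the value. ∎

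To *drain* a counter is to decrement it any number of times, running some body each time, and then to assert that it is zero. Suppose the counter starts at $z\ge0$ and the body leaves it unchanged. In a valid word the body then runs exactly $z$ times.

Two drains and an auxiliary counter copy a counter. Draining a private copy implements "repeat $z$ times". The loop "for $i=1,\dots,z$" increments $i$ in each repetition and drains $i$ at the end. Each construct takes $O(z+1)$ letters besides its body.

## 5. Lower bounds for zones

This section shows that parts (1) and (2) of Theorem 3.2 are optimal, even after folding. Call a zone *maximal* if no zone of any depth strictly includes it. Every $n$-cover contains all maximal zones of depth at most $n$.

**Theorem 5.1.** For every $d\ge1$ there are two safe nets with $d$ parameters and no inhibitor arcs such that, for all large $n$:

1. the first has a maximal zone of depth at most $n$ and size $\Omega(n^{d(d+1)/(d+2)})$;
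2. the second has $2^{\Omega(n^{1-1/(d^2+d+1)})}$ maximal zones of depth at most $n$.

The nets are the nets $\mathcal N_\infty$ of the following program, with $m=1$ and $m=d$ respectively, and with penalty $P=4(2d+1)$.

1. Guess $r\ge1$ by incrementing counters to $r$ and $2r$.
2. Use nested loops to enumerate all arrays $z=(z_{ji})$, $1\le j\le m$, $0\le i\le d$, with entries in $\{1,\dots,2r\}$. For each $z$:
   - Guess a sign $\varepsilon_z\in\{1,-1\}$, and copy $r$ and all $z_{ji}$ to private counters.
   - Decrement these copies in any interleaving. A decrement for $z_{j0}$ emits $-1$ to lane $j$. A decrement for $z_{ji}$ with $i\ge1$ emits $\varepsilon_z\lambda_i$ to lane $j$. A decrement for $r$ emits $-\varepsilon_z(\lambda_1+\dots+\lambda_d)$ to all $m$ lanes.
   - Assert that all the copies are zero, and make an output cut.
3. Drain the remaining counters.

A valid word is determined by $r$, the signs $\varepsilon$, and the interleavings. Its length depends only on $r$, increases strictly with $r$, and is $O(r^{m(d+1)+1})$. Its counters stay in $[0,2r]$ and end at $0$. The sequence of operations on each counter also depends only on $r$. By Lemma 4.4, the checkers contribute a function $G_r$ that depends only on $r$.

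Define
$$f_z(\lambda)=\max\Big(0,\ \max_{1\le j\le m}\Big(\sum_{i=1}^d(z_{ji}-r)\lambda_i-z_{j0}\Big)\Big),\qquad \Phi_\varepsilon(\lambda)=\sum_zf_z(\varepsilon_z\lambda).$$
By Lemma 4.3, every valid word satisfies $F_w\ge G_r+\Phi_\varepsilon$.

**Example 5.2.** For $d=1$, the function $\Phi_\varepsilon$ adds up the hinges $\max(0,\pm q\lambda-p)$ for all small $p$ and $q$. There are $\Theta(r^2)$ hinges, and each costs $O(r)$ firings. This is the source of the exponent $2/3$. Reflecting a hinge changes the function but not its integral.

**Lemma 5.3.** For all $r$ and $\varepsilon$ there is a valid word $w$ with $F_w=G_r+\Phi_\varepsilon$, and its zone $Z_w$ is maximal.

*Proof.* In each output block, give the $h$-th decrement of a copy with initial value $y$ the key $h/y$, and order the decrements by key. After a letter with key $\rho$, the number of decrements of each copy is within $1$ of $\rho$ times its initial value. The partial sum in each lane is therefore within $2d+1=P/4$ of $\rho$ times its total. Use $\rho=0$ before the decrements and $\rho=1$ after them. Every output block is then balanced at every $\lambda$, and so $F_w=G_r+\Phi_\varepsilon$.

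Let $\lambda^*=(1/(2r),0,\dots,0)$. Every $f_z$ vanishes at $\pm\lambda^*$. At $\lambda^*$, every checker block has totals $0$ and partial sums of absolute value at most $1$, so it is balanced. Hence $F_w(\lambda^*)=0$.

Now suppose that $Z_w\subseteq Z_{w'}$ for some $w'\in L$. Then $\nu_{w'}\le\nu_w$ and
$$B\nu_w-F_w\le B\nu_{w'}-F_{w'}\quad\text{on }[-1,1]^d.$$
Since $F_{w'}\ge0$, evaluation at $\lambda^*$ gives $\nu_{w'}=\nu_w$ and $F_{w'}(\lambda^*)=0$. By Lemma 4.4, the word $w'$ is valid. It has the same length as $w$, and hence the same $r$. If its signs are $\varepsilon'$, then
$$G_r+\Phi_{\varepsilon'}\le F_{w'}\le F_w=G_r+\Phi_\varepsilon.$$
The box is symmetric under $\lambda\mapsto-\lambda$, so $\Phi_{\varepsilon'}$ and $\Phi_\varepsilon$ have the same integral over it. By continuity, equality holds throughout, and $Z_{w'}=Z_w$. ∎

It remains to count. The next lemma is close to a count of Elizalde and Woods [7]. The one after it is a local form of a theorem of Koutschan et al. [8]. We prove both in the form that we need.

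**Lemma 5.4.** There are $\Omega(r^{d(d+1)})$ points of $(0,1)^d$ each of which is the unique solution of a system $\langle a_j,\lambda\rangle=c_j$, $1\le j\le d$, with integer vectors $a_j\in(-r,r)^d$ and integers $c_j\in[1,r]$.

*Proof.* Constants in this proof depend on $d$. There are $\Omega(R^{d+1})$ primitive integer vectors $u=(q,p_1,\dots,p_d)$ with $0<p_i<q\le R$. They give distinct points $p/q$.

Fix a primitive $v\in\mathbb Z^{d+1}$ with $\|v\|_\infty=h\le R$, and a coordinate where this norm is attained. If $\langle u,v\rangle=0$, the other $d$ coordinates of $u$ determine that one. Modulo $h$, they lie in a subgroup of index $h$ of $(\mathbb Z/h)^d$. So at most $h^{d-1}\lceil R/h\rceil^d\le2^dR^d/h$ vectors $u$ are orthogonal to $v$.

There are $O(h^d)$ vectors $v$ of norm $h$. Summing over $h\le\delta R^{1/d}$, we find that $O(\delta^dR^{d+1})$ vectors $u$ are orthogonal to a nonzero integer vector of norm at most $\delta R^{1/d}$. For a small constant $\delta$, at least half of the $u$ are not.

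For each remaining $u$, the lattice $\mathbb Z^{d+1}\cap u^\perp$ has rank $d$ and determinant $\|u\|_2=O(R)$. By Minkowski's second theorem, the product of its successive minima is $O(R)$. Each of them exceeds $\delta R^{1/d}$, so each is $O(R^{1/d})$. Choose $R=\Theta(r^d)$ so that they are all less than $r/2$.

We obtain $d$ independent integer vectors $(-c_j,a_j)$ with entries of absolute value less than $r/2$ and with $\langle a_j,p/q\rangle=c_j$. A linear relation among the $a_j$ would also hold among the $c_j$, so the $a_j$ are independent. Since $p\neq0$, some $c_j$ is nonzero. Change signs to make all $c_j\ge0$, and add one row with $c_j>0$ to each row with $c_j=0$. ∎

**Lemma 5.5.** Consider functions $\max(0,\ell_1,\dots,\ell_d)$ in which the affine functions $\ell_j$ have a unique common zero, the *apex*. Such functions with distinct apexes in $(-1,1)^d$ are linearly independent on $[-1,1]^d$.

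*Proof.* Fix one function $f$ of a finite family, and use $y_j=\ell_j(\lambda)$ as coordinates. For small $\eta>0$, define the linear functional
$$J(g)=\sum_{s\in\{1,-1\}^d}s_1\cdots s_d\ \frac{\partial g}{\partial y_d}(s_1\eta,\,s_2\eta^2,\dots,s_d\eta^d).$$
For $f=\max(0,y_1,\dots,y_d)$, only $s=(-1,\dots,-1,1)$ contributes. Thus $J(f)\ne0$.

Let $g$ be another member. At $y=0$, at most $d$ of its $d+1$ affine functions attain the maximum. Their pairwise differences are nonzero linear forms in $y$, and these all vanish on some vector $v\ne0$. Let $i$ be the last index with $v_i\ne0$.

At a test point, the sign of such a form $\varphi$ is that of $s_j\varphi_j$, where $\varphi_j$ is its first nonzero coefficient. Here $j\ne i$, since otherwise $\varphi(v)=\varphi_iv_i\ne0$. Changing $s_i$ therefore does not change which function attains the maximum. The terms cancel in pairs, and $J(g)=0$. So $f$ has coefficient zero in any linear relation. ∎

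*Proof of Theorem 5.1.* Take the largest $r$ whose valid words satisfy $\nu_w\le n$. Then $r=\Omega(n^{1/(m(d+1)+1)})$.

(1) Let $m=1$, let all signs be $1$, and take $w$ from Lemma 5.3. A sum of convex functions is differentiable only where every summand is. So $F_w$ is not differentiable on any hyperplane $\langle a,\lambda\rangle=c$ of Lemma 5.4. It therefore has at least as many affine pieces as the arrangement of these hyperplanes has cells that meet the open box.

Fix a generic linear functional. At each point of Lemma 5.4, the $d$ defining hyperplanes bound an orthant on which the functional has its unique minimum at that point. Choose a cell inside this orthant whose closure contains the point. Distinct points give distinct cells.

Hence the full-dimensional polytope $Z_w$ has $\Omega(r^{d(d+1)})$ facets. A quantifier-free formula for it needs an atom for each facet hyperplane, since otherwise its truth value would be constant near a generic point of that facet.

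(2) Let $m=d$. Lemma 5.4 gives a set $S$ of $\Omega(r^{d(d+1)})$ arrays $z$ whose functions $f_z$ have distinct apexes in $(0,1)^d$. The apexes of the functions $f_z(-\lambda)$ lie in $(-1,0)^d$. By Lemma 5.5, varying the signs on $S$ gives $2^{|S|}$ distinct functions $\Phi_\varepsilon$. By Lemma 5.3, each yields a different maximal zone. ∎

**Remark 5.6.** The only unbounded interval belongs to the observer, whose clock is the elapsed time. So Theorem 5.1 also applies to nets with bounded intervals when a global clock is added, as in the time-bounded analyses of [1].

**Remark 5.7.** The nets $\mathcal N_\infty$ have finite state-class graphs. Along a sequence of events, the dates $\tau_v=v$ are feasible for every $\lambda$ and minimize all clocks at once. Watchdogs and the observer have lower bound $0$, so this one run determines the class. Armed watchdogs are fewer than $2k$ events old, which leaves finitely many such classes. They have finitely many successors in which *alive* is lost, and after a further event the class depends only on the marking.

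The statement in [1, §5.2] that folding terminates whenever the state-class graph is finite therefore needs a further hypothesis. That unbounded clocks can prevent termination is well known [9]. Theorem 5.1 shows how fast the search can diverge.

## 6. Lower bounds for state classes

This section shows that Theorem 3.2(3) is optimal. A bounded clock cannot hold the large values $F_w$ used above. We therefore work in a short parameter interval, on which all the hinges are small.

**Theorem 6.1.** There is a safe net with one parameter, bounded intervals and no inhibitor arcs such that, for all large $n$, every $n$-cover by zones has $2^{\Omega(n^{1/3})}$ members, one of which has size $\Omega(n^{1/3})$. The same holds for $n$-covers by classes.

*Proof.* We use one output lane and $P=16$. For a sign $\varepsilon$, the macro $\mu(\varepsilon)$ emits $\varepsilon$ once and then $-\varepsilon\lambda$ exactly $Q$ times. Its total is $\varepsilon(1-Q\lambda)$. The program is as follows.

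1. Guess $r\ge2$, and compute $Q=r^3$ with three nested loops.
2. Run $\mu(1)$, cut, run $\mu(-1)$, and cut.
3. For all $p,q\in\{1,\dots,r\}$: guess a sign $\varepsilon_{pq}$, run $\mu(\varepsilon_{pq})$ exactly $q$ times, emit $-\lambda$ exactly $p$ times, and cut.
4. Drain the remaining counters.

A valid word $w$ is determined by $r$ and the signs. It has length $O(r^6)$, and its counters stay in $[0,Q]$ and end at $0$. Lemma 4.3 gives
$$F_w(\lambda)\ge|1-Q\lambda|+\sum_{p,q}\max\big(0,\ \varepsilon_{pq}\,q\,(1-Q\lambda)-p\lambda\big).\tag{2}$$
Let $I$ be the set of values $\lambda=1/(Q+\xi)$ with $\xi\in[-1,1]$. On $I$ we have $1-Q\lambda=\xi\lambda$, so the right-hand side of (2) equals $\lambda\Psi_\varepsilon(\xi)$, where
$$\Psi_\varepsilon(\xi)=|\xi|+\sum_{p,q}\max(0,\ \varepsilon_{pq}\,q\,\xi-p).$$

*The zone of a valid word.* On $I$ we have $Q\lambda\le2$ and $r\lambda\le\frac12$. So all partial sums in checker blocks have absolute value at most $2$.

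The same holds in output blocks. Completed macros contribute at most $\frac12$ in absolute value, an unfinished macro at most $1$, and the letters $-\lambda$ after the macros at most $\frac12$. Hence every block of every prefix of $w$ is balanced on $I$.

By Lemma 4.3, $F_w=\lambda\Psi_\varepsilon\le\lambda Q\le2$ on $I$. If there are $s$ counters, every prefix $u$ satisfies $0\le F_u\le2+2(s+1)$ on $I$, since each accumulator has at most one unfinished block. Our net is $\mathcal N_C$ with $C=b+2s+4$, which does not depend on $r$. By Lemma 4.2, the zone $Y_w$ contains the graph of $C-F_w$ over $I$.

*Zones that include it.* Suppose that $Y_w\subseteq Y_{w'}$ for some $w'\in L$. Then $F_{w'}\le F_w$ on $I$. At $\lambda=1/Q$ we have $F_w=0$. So $w'$ is valid by Lemma 4.4, and the first term of (2) shows that it has the same $Q$, and hence the same $r$. If its signs are $\varepsilon'$, then
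$$\Psi_{\varepsilon'}\le F_{w'}/\lambda\le\Psi_\varepsilon\quad\text{for }\xi\in[-1,1].$$
The two outer functions have the same integral over $[-1,1]$, so all three coincide. Thus the upper boundary of $Y_{w'}$ over $I$ is exactly $C-\lambda\Psi_\varepsilon$. A cover therefore needs a different member for each function $\Psi_\varepsilon$.

*Counting.* Vary the signs on the $\Omega(r^2)$ coprime pairs with $p<q$, and set all other signs to $1$. Then $\Psi_\varepsilon$ has a breakpoint at $-p/q$ exactly when $\varepsilon_{pq}=-1$. This gives $2^{\Omega(r^2)}$ distinct functions. Each has $\Omega(r^2)$ breakpoints, so the member that includes $Y_w$ is a polygon with $\Omega(r^2)$ edges.

We may take $r=\Omega(n^{1/6})$. At the final marking, classes are the images of zones under $\theta=B-x$, so both bounds hold for classes too. ∎

## 7. One inhibitor arc

This section shows that Theorem 3.3 needs its hypothesis. It uses the familiar fact that a stopwatch can halve a value [10, 11].

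**Proposition 7.1.** There is a safe net with one inhibitor arc, bounded intervals and no parameters for which every set of zones whose union includes all zones of depth at most $n$ has $2^{\Omega(n)}$ members.

*Proof.* The initial marking is $M=\{q,\mathit{pause},S\}$. The transitions are as follows, with $i\in\{0,1\}$.

| Interval | Transitions |
|---|---|
| $[5,5]$ | $s:S\to D$, inhibited by $\mathit{pause}$ |
| $[0,0]$ | $q\to\mathit{go}+U_i$; $\ \mathit{go}+\mathit{pause}\to\emptyset$ |
| $[i,i]$ | $U_i\to A_1+G$ |
| $[1,2]$ | $G\to\mathit{pause}+B_1$ |
| $[3,3]$ | $A_1\to\mathit{go}+A_2$; $\ A_2\to\mathit{go}$; $\ B_1\to\mathit{pause}+B_2+C$; $\ B_2\to\mathit{pause}+H$ |
| $[0,0]$ | $C+D\to S+E$; $\ C\to\emptyset$; $\ D\to\emptyset$; $\ E+H\to q$ |

Start from $M$ with $x_s=x$, choose $i$, and let $\delta\in[1,2]$ be the time spent in $G$. The place *pause* is empty during $[0,i+\delta]$, $[i+3,i+3+\delta]$ and $[i+6,i+6+\delta]$.

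Tokens in $C$ and $D$ vanish without delay. So the net can return to $M$ exactly when $s$ fires at the end of the second period, that is, when $x+i+2\delta=5$. It then returns with $x_s=\delta$.

Every zone at $M$ is therefore a single point. The successive values $0,2,\frac32$ are reachable. The maps $x\mapsto(5-i-x)/2$ send $(1,2)$ injectively onto its two open halves. After $j$ more rounds there are thus $2^j$ distinct points, at depth $O(j)$. ∎

## 8. Related work

**Symbolic analysis of parametric timed models.** Pairwise subsumption is used for state classes in [3], for zones in [1], and for narrowing with SMT constraints in [12]. Convex merging of parametric zones is studied in [13], and further abstractions in [14]. We are not aware of earlier tight bounds on the growth of these state spaces with the depth.

**Lattice polytopes and parametric optimization.** The exponent $2/3$ goes back to Jarník [15], and the counting of lattice polygons to Arnold [16]. Our sums of hinges follow their constructions. Gusfield et al. [17] proved an $O(n^{2/3})$ bound for parametric sequence alignment. Pachter and Sturmfels [18] applied Andrews' theorem to graphical models, and Theorem 3.2(1) is the same argument. Elizalde and Woods [7] obtained tight bounds on inference functions by counting the chambers of an integer hyperplane arrangement. With unrestricted weights, shortest paths with one parameter can have $n^{\Theta(\log n)}$ pieces (see [19]).

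Our lower bounds need more than these counts provide. One finite net must generate the polygons, and none of its other behaviors may subsume many of them at once. The exponent $1/3$ for classes also needs the area bound of Theorem 3.2(3) and the rescaling of Section 6.

**Weighted automata.** Checking zero tests by letting runs accumulate opposite weights is a technique from undecidability proofs for tropical automata [20]. In a net without inhibitor arcs all lanes share one timeline, which is why our lanes may always be switched at a bounded penalty. We make the check work by scaling the weights with a parameter. Johnson and Tran [21] relate equalities between products of triangular tropical matrices to lattice polytopes.

## 9. Concluding remarks

For fixed nets with one parameter and no inhibitor arcs, we have determined the worst-case growth under exact pairwise folding, up to constants in the exponent. It is $2^{\Theta(n^{2/3})}$ for zones and $2^{\Theta(n^{1/3})}$ for state classes. For any number of parameters, and again without inhibitor arcs, we have determined the worst-case size of a zone and shown that union folding keeps polynomially many states.

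Our nets are built to be worst cases and do not predict behavior on benchmarks. For $d\ge2$ we have not determined the number of zones: it lies between $2^{\Omega(n^{1-1/(d^2+d+1)})}$ and $2^{O(n)}$. It would be interesting to know whether it is subexponential for every fixed net without inhibitor arcs.

## References

1. Arias J, Bae K, Olarte C, Ölveczky PC, Petrucci L. A rewriting-logic-with-SMT-based formal analysis and parameter synthesis framework for parametric time Petri nets. *Fundam. Informaticae* 192(3–4), 2024. arXiv:2401.01884.
2. Traonouez L, Lime D, Roux OH. Parametric model-checking of stopwatch Petri nets. *J. Univers. Comput. Sci.* 15(17), 2009.
3. Lime D, Roux OH, Seidner C. Cost problems for parametric time Petri nets. *Fundam. Informaticae* 183(1–2), 2021.
4. Andrews GE. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.* 106, 1963.
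5. Bárány I, Pach J. On the number of convex lattice polygons. *Combin. Probab. Comput.* 1, 1992.
6. Dechter R, Meiri I, Pearl J. Temporal constraint networks. *Artif. Intell.* 49, 1991.
7. Elizalde S, Woods K. Bounds on the number of inference functions of a graphical model. *Statistica Sinica* 17, 2007.
8. Koutschan C, Moser B, Ponomarchuk A, Schicho J. Representing piecewise linear functions by functions with small arity. *Appl. Algebra Eng. Commun. Comput.*, 2023.
9. Gardey G, Roux OH, Roux OF. State space computation and analysis of time Petri nets. arXiv:cs/0505023, 2005.
10. Henzinger TA, Kopke PW, Puri A, Varaiya P. What's decidable about hybrid automata? *J. Comput. Syst. Sci.* 57, 1998.
11. Berthomieu B, Lime D, Roux OH, Vernadat F. Reachability problems and abstract state spaces for time Petri nets with stopwatches. *Discrete Event Dyn. Syst.* 17, 2007.
12. Escobar S, López-Rueda R, Olarte C. Delayed constraints in narrowing for the logic-based analyses of real-time systems. arXiv:2607.21205, 2026.
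13. André É, Marinho D, Petrucci L, van de Pol J. Efficient convex zone merging in parametric timed automata. arXiv:2212.04802, 2022.
14. Dahlsen-Jensen MB, Petrucci L, van de Pol J. State-space abstractions for parametric timed games. arXiv:2606.21516, 2026.
15. Jarník V. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24, 1926.
16. Arnold VI. Statistics of integral convex polygons. *Funct. Anal. Appl.* 14, 1980.
17. Gusfield D, Balasubramanian K, Naor D. Parametric optimization of sequence alignment. *Algorithmica* 12, 1994.
18. Pachter L, Sturmfels B. Tropical geometry of statistical models. *Proc. Natl. Acad. Sci. USA* 101, 2004.
19. Gajjar K, Radhakrishnan J. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.
20. Almagor S, Boker U, Kupferman O. What's decidable about weighted automata? *ATVA*, 2011.
21. Johnson M, Tran NM. Geometry and algorithms for upper triangular tropical matrix identities. *J. Algebra* 530, 2019.
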